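# Curved neural networks that outrun every annealing schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Negatively curved neural networks cool themselves as their energy falls, which speeds up memory retrieval relative to a network at fixed temperature. We ask how much this feedback can gain over a network with the same weights whose temperature follows the best schedule prescribed in advance. For every fixed curvature $-1\le\gamma<0$, we construct a pairwise network of $N$ neurons, with weights spanning an exponential range, that retrieves its memory from any state in polynomial time. Every schedule needs time $2^{N-o(N)}$ from a random state. This is the cost of blind search, so the exponent is optimal. We then take the thermodynamic scaling $\gamma=\gamma'/(N\beta)$, with any $\gamma'<0$, and construct a network with bounded local fields. It consists of one-pattern modules and a tuned reservoir that starts in a fixed state. The modules reach a macroscopic overlap with the memory in polynomial time. Under any schedule started from a random state, a macroscopic positive overlap takes stretched-exponential time.

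## Introduction

A stochastic network needs noise to escape poor minima and needs the noise removed to settle in a good one. Simulated annealing meets both needs by varying the temperature according to a clock [1]. Aguilera, Morales, Rosas and Shimazaki [2] found an alternative in *curved neural networks*, where the effective temperature is a function of the current energy. They showed that negative curvature accelerates retrieval, and called the effect self-regulated annealing.

Their comparison is with a flat network at constant temperature, and it rests on a deterministic mean-field equation. The effective temperature along a solution of that equation can be recorded and replayed as a schedule, and the flat network then follows the same trajectory. It therefore remains open whether self-regulation achieves anything that a good schedule cannot.

Related questions have been studied in optimisation. Sampling with Tsallis weights was proposed in [3], and state-dependent temperatures were examined in [4]. Catoni compared energy transformations with annealing in the long-time limit on a fixed landscape [5]. Choi compared transformed spin landscapes with low-temperature Metropolis dynamics and logarithmic cooling [6]. Wegener gave natural instances on which a schedule beats every constant temperature [7]. Chen, Mikulincer, Reichman and Wein proved lower bounds against arbitrary schedules for independent sets, and remarked on the lack of rigorous results about adaptive temperatures [8]. We know of no earlier separation, superpolynomial in the system size, between the curved dynamics and all schedules on a pairwise network.

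Here we prove (i) such a separation at fixed curvature, with the largest possible exponent, and (ii) a stretched-exponential separation in the scaling used in [2]. The competing schedule may be tailored to the weights and may reheat, quench or oscillate arbitrarily fast. Its only restriction is that it does not observe the state.

## Results

### Self-regulated and scheduled dynamics

Following [2], a network on $x\in\{-1,1\}^N$ has energy and distribution

$$
E(x)=-\sum_iH_ix_i-\frac1N\sum_{i<j}J_{ij}x_ix_j,\qquad p_\gamma(x)\propto[1-\gamma\beta E(x)]_+^{1/\gamma}. \tag{1}
$$

In our examples the bracket is positive at every state. Let $x^i$ be $x$ with neuron $i$ flipped. In the *curved dynamics*, this flip occurs at rate $p_\gamma(x^i)/(p_\gamma(x)+p_\gamma(x^i))$. This is the Glauber rule of [2], with time measured in sweeps and effective inverse temperature $\beta'(x)=\beta/(1-\gamma\beta E(x))$.

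A *schedule* is any measurable function $t\mapsto\beta_t\in[0,\infty]$. In the *scheduled dynamics*, the flip occurs at rate

$$
\big(1+e^{\beta_t(E(x^i)-E(x))}\big)^{-1},
$$

with $\beta_t=\infty$ understood as a limit. Our bounds are uniform over schedules. They therefore also cover random schedules drawn independently of the network's noise and, by a union bound, restarts from random states.

Put $\kappa=1/|\gamma|$. We specify a network by a positive polynomial $Q$ of degree two. If $\bar Q$ is its average over all states, then

$$
E=\frac{\kappa}{\beta}\Big(\frac{Q}{\bar Q}-1\Big)\qquad\text{gives}\qquad p_\gamma\propto Q^{-\kappa}. \tag{2}
$$

Schedules for $E$ and for $Q$ differ only by a constant factor. The substitution $x_i\to\xi_ix_i$ lets us take the memory $\xi$ to be all ones in the constructions.

### The largest possible acceleration

**Theorem 1.** *Fix $\gamma\in[-1,0)$ and $\beta>0$. For all large $N$ and every pattern $\xi$, there is a network (1) with unique ground state $\xi$ and the following properties.*

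*(a) From every initial state, and at each time $t\ge N^{4+5/|\gamma|}$, the curved dynamics is at $\xi$ with probability at least $1-1/N$.*

*(b) For every schedule, started from a uniformly random state, the probability of visiting $\xi$ by time $t$ is at most*

$$
(t+1)\,2^{-N+O(N\log\log N/\log N)}.
$$

The schedule $\beta_t=0$ finds any state of any network in mean time $O(2^N)$. The leading exponent in (b) therefore cannot be improved.

To build the network, let $d$ be the largest even integer with $2^d\le N$. Divide the neurons into $k=\lceil N/d\rceil$ modules of size $d$, the last possibly incomplete. In each complete module choose signs $\zeta_i$ that sum to zero, and set $\zeta_i=0$ in an incomplete one. With $\lambda=N^5$, define

$$
e_j=\frac{N^4}{4}\Big(\sum_{i\in j}\zeta_ix_i\Big)^2+\sum_{i\in j}\frac{1-x_i}{2},\qquad Q=\lambda^{-k-1}+\sum_{j=1}^k\lambda^{-j}e_j. \tag{3}
$$

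Each complete module has many deep minima of almost equal energy. A schedule freezes it before the differences can be felt, as in the two-level systems of Huse and Fisher [9]. In the curved network, the first incorrect module holds the temperature at its own energy scale until it is correct. The temperature then falls to the scale of the next incorrect module. The proof is in Supplementary Note 2.

### Acceleration in the thermodynamic scaling

Theorem 1 uses very unequal weights, and at fixed $\gamma$ the activation function has a heavy tail. The next result shows that a superpolynomial advantage needs neither feature. For a set $V$ of neurons, write $m=|V|^{-1}\sum_{i\in V}\xi_ix_i$.

**Theorem 2.** *Fix $\beta>0$ and $\gamma'<0$, and let $\gamma=\gamma'/(N\beta)$. Put $r=e^{|\gamma'|/(12\beta)}$, and let $m_0>0$ solve $m_0=\tanh(rm_0)$. There are $c,C>0$ such that the following holds for every $\delta>0$ and all large $N$. There is a set $V$ of at least $cN$ neurons and, for every pattern $\xi$ on $V$, a network (1) whose ground states equal $\xi$ on $V$, with*

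$$
|H_i|+\frac1N\sum_j|J_{ij}|\le C\quad\text{for all }i,
$$

*and with these properties.*

*(a) Start the curved dynamics from any state on $V$, with all other neurons at $-1$. At time $N^C$, we have $m\ge m_0-\delta$ with probability at least $1-1/N$.*

*(b) Start any schedule from a uniformly random state on $V$, with the other neurons arbitrary. The probability that $m$ reaches $\delta$ by time $t$ is at most $(t+1)\exp(-N^{1/52})$.*

The overlap $m_0$ tends to one as $|\gamma'|/\beta\to\infty$. In this network $|\gamma\beta'\Delta E|=O(\log^2N/N)$ for every flip. The neurons thus have asymptotically the classical logistic response, and the advantage comes from the feedback on the temperature.

The set $V$ consists of $k=\lfloor N^{1/51}\rfloor$ uncoupled modules. Each has $n$ neurons, where $n$ is the largest odd integer not exceeding $\rho N/k$ and $\rho>0$ is a small constant. Hence $n\asymp k^{50}$. If $M_j$ is the sum of the spins in module $j$, set

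$$
e_j=\frac{(n+k)^2-(M_j+k)^2}{2(n+2)b_j},\qquad b_j=1+\frac{(r-1)j}{k},\qquad U=\sum_{j=1}^ke_j. \tag{4}
$$

Module $j$ is a one-pattern network with critical inverse temperature $b_j$ and a weak bias towards the memory. The bias is negligible when the module chooses its sign, but strongly favours the correct sign in equilibrium at $b_{j+1}$. Supplementary Note 5 shows that no schedule can amplify this bias within time $e^{ck}$.

### A reservoir that lets the network backtrack

We add $2L$ neurons, written as variables $z_l,v_l\in\{0,1\}$ with $0$ standing for $-1$. They have no couplings to $V$. The full network is

$$
Q=U+\varepsilon_0+\sum_{l=1}^L(\varepsilon_l-\varepsilon_{l-1})z_l+W\Big[\sum_{l<L}z_{l+1}(1-z_l)+\sum_{l\le L}v_l(1-z_l)\Big], \tag{5}
$$

where $W=\log^2N$. Any remaining neurons have no bias or couplings.

Call a state *admissible* if the square bracket vanishes. The reservoir then has a level $l$, with $z_1=\dots=z_l=1$ and with $v_1,\dots,v_l$ free. All its other variables are zero. Level $l$ has $2^l$ states of energy $\varepsilon_l$, so the reservoir is an inhomogeneous version of Kittel's zipper [10].

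A negatively curved distribution is a mixture of Gibbs distributions at different temperatures [11]. We choose the $\varepsilon_l$ to make this mixture flat, up to polynomial factors, over an interval containing all the $b_j$. The network then behaves like simulated tempering [12] or multicanonical sampling [13] with ideal weights, although it performs only single-neuron updates. An incorrect module obstructs further cooling. The temperature can drift back until that module melts, while the modules with smaller $b_j$ stay frozen. Supplementary Notes 3 and 4 turn this picture into a proof of polynomial retrieval time.

## Discussion

The feedback in a curved network reads only the total energy and responds by a fixed rule. Theorems 1 and 2 show that this can be worth more than any schedule designed with full knowledge of the weights. Under a schedule, uncoupled modules stay independent and their success probabilities multiply. Under self-regulation they communicate through the temperature, and their errors can be repaired in turn.

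Both networks are built for the purpose, and we make no claim about typical Hebbian networks. In Theorem 2 the reservoir is finely tuned, $\beta'$ is of order $\log^2N$ on admissible states, and the exponent $1/52$ is not optimised. The lower bounds do not cover other methods that observe the state, such as parallel tempering. It remains open whether the reservoir can be removed, and whether the thermodynamic scaling with bounded local fields allows a fully exponential advantage.

## References

1. S. Kirkpatrick, C. D. Gelatt and M. P. Vecchi, *Science* **220**, 671 (1983).
2. M. Aguilera, P. A. Morales, F. E. Rosas and H. Shimazaki, Explosive neural networks via higher-order interactions in curved statistical manifolds, arXiv:2408.02326.
3. I. Andricioaei and J. E. Straub, *Phys. Rev. E* **53**, R3055 (1996).
4. H. Mühlenbein and J. Zimmermann, Size of neighborhood more important than temperature for stochastic local search, *Proc. CEC* (2000).
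5. O. Catoni, *Probab. Theory Relat. Fields* **110**, 69 (1998).
6. M. C. H. Choi, Landscape modification meets spin systems, arXiv:2208.10054.
7. I. Wegener, Simulated annealing beats Metropolis in combinatorial optimization, *Proc. ICALP* (2005).
8. Z. Chen, D. Mikulincer, D. Reichman and A. S. Wein, Time lower bounds for the Metropolis process and simulated annealing, arXiv:2312.13554.
9. D. A. Huse and D. S. Fisher, *Phys. Rev. Lett.* **57**, 2203 (1986).
10. C. Kittel, *Am. J. Phys.* **37**, 917 (1969).
11. C. Beck, *Phys. Rev. Lett.* **87**, 180601 (2001).
12. E. Marinari and G. Parisi, *Europhys. Lett.* **19**, 451 (1992).
13. B. A. Berg and T. Neuhaus, *Phys. Rev. Lett.* **68**, 9 (1992).
14. D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. (AMS, 2017).
15. D. B. Woodard, S. C. Schmidler and M. Huber, *Ann. Appl. Probab.* **19**, 617 (2009).

# Supplementary Information

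Throughout, $N$ is large, and $c,C$ are positive constants that may change between lines. They never depend on $N$ or on the schedule. Auxiliary symbols are local to each Note. It suffices to treat finite schedules, since the law on a bounded time interval is the limit of the laws for $\min(\beta_t,K)$ as $K\to\infty$.

## Supplementary Note 1: Standard tools

For a positive weight $\mu$ on a set of states, define

$$
\mathcal E_\mu(f)=\sum_{\{x,y\}}\frac{\mu(x)\mu(y)}{\mu(x)+\mu(y)}\,(f(x)-f(y))^2,
$$

where the sum is over pairs that differ by one flip. This form is increasing and homogeneous of degree one in $\mu$.

A probability $\mu$ has *Poincaré constant* $K$ if $\operatorname{Var}_\mu f\le K\mathcal E_\mu(f)$ for all $f$. Its Glauber dynamics is then within total variation distance $\mu_{\min}^{-1/2}e^{-t/K}$ of $\mu$ at time $t$. The constant of a product measure is the largest constant of its factors [14].

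If a probability $\mu$ on a path of length $n$ is within a constant factor of a unimodal function, then

$$
\operatorname{Var}_\mu f\le Cn^2\sum_i\min(\mu_i,\mu_{i+1})(f_{i+1}-f_i)^2. \tag{S1}
$$

To see this, join each point to the mode and apply Cauchy–Schwarz.

Finally, the total flip rate is at most $N$. After entering a set $A$, the dynamics stays there for time $1/N$ with probability at least $1/e$. Hence

$$
\mathbb P(\text{visit }A\text{ by time }t)\le eN(t+1)\sup_{s\le t+1}\mathbb P(x(s)\in A). \tag{S2}
$$

## Supplementary Note 2: Proof of Theorem 1

### The curved dynamics

Let $\ell(x)$ be the first module on which $x$ differs from $\xi$, with $\ell(\xi)=k+1$. Each $e_j$ in (3) vanishes on a correct module and lies in $[1,\lambda/2]$ otherwise. Therefore

$$
\lambda^{-\ell(x)}\le Q(x)\le\lambda^{1-\ell(x)}.
$$

We use canonical paths [14]. Join each state to $\xi$ by correcting its neurons in order of their modules. Consider an edge that corrects a neuron in module $j$. Both endpoints have $\ell\ge j$, so their weights $Q^{-\kappa}$ are at least $\lambda^{\kappa(j-1)}$.

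A state whose path uses this edge has $\ell\le j$, and the edge determines it beyond module $j$. Since $2^d\le N$ and $\kappa\ge1$, such states have total weight at most

$$
\sum_{l\le j}N^{j-l+1}\lambda^{\kappa l}\le2N\lambda^{\kappa j}.
$$

Paths have at most $N$ edges. Cauchy–Schwarz gives

$$
\operatorname{Var}_{p_\gamma}f\le\sum_xp_\gamma(x)(f(x)-f(\xi))^2\le4N^2\lambda^\kappa\,\mathcal E_{p_\gamma}(f).
$$

The same count with $j=k$ shows that $p_\gamma(\xi)\ge1-2N\lambda^{-\kappa}$. Also $\log(1/\min p_\gamma)=O(N)$. Part (a) follows.

### The scheduled dynamics

We may assume $t\le2^N+1$. The modules evolve independently. Fix a complete module, and let $b_s$ be the inverse temperature multiplying $e_j$ at time $s$. Put $y_i=\zeta_ix_i$ and $S=\sum_iy_i$. The *reference chain* has the same schedule and the energy $N^4S^2/4$. It is invariant under permutations of the $y_i$.

A flip changes the reference energy by an odd multiple of $N^4$, and changes the omitted term by $\pm1$. The true and reference flip rates $q,q^0$ therefore satisfy

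$$
|q-q^0|\le4N^{-3}q^0+e^{-2N}. \tag{S3}
$$

Indeed, if $b_s\le3N^{-3}$, their ratio lies between $e^{-b_s}$ and $e^{b_s}$. Otherwise both are within $e^{-2N}$ of the same endpoint of $[0,1]$.

Let $\omega_s=(1+e^{b_sN^4})^{-1}$. Choose $t_0\in[0,t]$ with $\int_{t_0}^t\omega_s\,ds=2d$, or take $t_0=0$ if there is no such time. Start the reference chain from the true state at $t_0$.

Reference flips that increase $|S|$ have total rate at most $d\omega_s$. Flips that decrease $|S|$ outnumber these by at most $d/2$. The expected number of flips in $[t_0,t]$ is thus at most $5d^2$. By (S3), the two chains can be coupled to agree at time $t$ except with probability

$$
20d^2N^{-3}+dte^{-2N}=o(1/N).
$$

If $t_0=0$, the reference law is exchangeable. Otherwise, compare it with a second copy started from a uniform permutation of the same state. Match each site where the copies agree with itself. Match the remaining neurons of one copy with remaining neurons of the same sign in the other, and flip matched neurons together.

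The copies keep the same $S$, and a flip of the second kind removes two disagreements. In every state, neurons of at least one sign flip at rate at least $\omega_s$. The expected number of disagreements therefore decays at rate at least $\omega_s$, and at time $t$ it is at most $de^{-2d}=o(1/N)$.

The correct state has $S=0$, so an exchangeable law gives it probability at most $\binom d{d/2}^{-1}\le(d+1)2^{-d}$. The true module is therefore correct with probability at most $(d+2)2^{-d}$. Multiplying over the complete modules gives

$$
\mathbb P(x(t)=\xi)\le2^{-N+d}(d+2)^{N/d}.
$$

Now (S2) proves (b). ∎

## Supplementary Note 3: One module in equilibrium

From here on, $n$, $k$ and $e_j$ are as in (4). Put $b_+=3r^3$, and define $b_{k+1}$ by the formula in (4). Let $\mu_b$ be the law of $M=M_j$ under the Gibbs weight $e^{-be_j}$.

**Lemma 1.** *For $0<b\le b_+$, the following hold.*

*(i) $\operatorname{Var}_{\mu_b}e_j\le C_0n$, with an absolute constant $C_0\ge1$.*

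*(ii) On functions of $M$, the module conditioned on either sign of $M$ has Poincaré constant at most $Cn^2$. For $b\le b_j$, no conditioning is needed.*

*(iii) The probability $q_j(b)=\mu_b(M<0)$ is at most $1/2$ and is nonincreasing in $b$. It is at most $e^{-c\sqrt k}$ for $b\ge b_{j+1}$. For $b\ge r^2$ and fixed $\delta>0$, we have $\mu_b(M<(m_0-\delta)n)\le2e^{-c\sqrt k}$.*

*Proof.* Put $a=b/((n+2)b_j)$ and $h=ak$. The product formula for the Gamma function, applied to the binomial coefficient, gives

$$
\mu_b(M)\propto e^{g(M^2)+hM},\qquad g(y)=\frac{ay}2+\sum_{i\ge0}\log\Big(1-\frac y{(n+2+2i)^2}\Big).
$$

On $[0,n^2]$ we have $g''\le-cn^{-3}$, with $c$ absolute.

(i) The function $\log\cosh(h\sqrt y)$ is concave in $y$. So the logarithm of $P(u)=\mu_b(|M|=u)$ has the same strong concavity in $u^2$. Let $u_*$ be a mode of $P$. For $u=u_*\pm2i$ with $i\ge2$, put $u'=u_*\pm2\lfloor i/2\rfloor$. Then $u'^2=su^2+(1-s)u_*^2$ with $1/9\le s\le3/4$, and hence

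$$
P(u')\ge P(u)\exp\big(c(u^2-u_*^2)^2/n^3\big).
$$

The map $u\mapsto u'$ is at most two-to-one. Summing gives $\mathbb E(M^2-u_*^2)^2\le Cn^3$, since the terms with $i\le1$ contribute $O(n^2)$. The part of $e_j$ that is linear in $M$ has variance at most $k^2\le n$. This proves (i).

(ii) The conductance between levels $M$ and $M+2$ is at least half the smaller of their probabilities. By (S1), it suffices to prove unimodality up to a constant factor.

For $b\le b_j$, the second difference of $\log\mu_b$ is at most $4a-4/(n+2)\le0$. For general $b$, replace $h|M|$ on each half-line by $\sqrt{1+h^2M^2}$. This changes the log weights by at most one. The new term has second derivative $O(h^4)=o(n^{-3})$ in $M^2$, so the new log weights are concave in $M^2$.

(iii) We have $q_j(b)=\mathbb E(1+e^{2h|M|})^{-1}$. As $b$ increases, $h$ increases and $|M|$ increases in likelihood-ratio order. This proves the first assertion.

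Next, $|M|$ stochastically dominates its version with $h=0$. By Stirling's formula, that version gives $|M|=ns$ a weight proportional to

$$
\exp\Big(n\Big[\frac{bs^2}{2b_j}-I(s)\Big]+O(\log n)\Big),\qquad I(s)=\int_0^s\operatorname{artanh}=\frac{s^2}2+\frac{s^4}{12}+\cdots.
$$

At $b=b_{j+1}$ we have $b/b_j=1+\epsilon$ with $\epsilon\asymp1/k$. The square bracket is at most $\epsilon^2/4$ for $s^2\le\epsilon/2$, and at least $\epsilon^2/3$ near $s^2=\epsilon$. Thus $h|M|\ge c\sqrt k$ except with probability $e^{-cn/k^2}$, which bounds $q_j$.

For $b\ge r^2$ we have $b/b_j\ge r$. The same formula then gives $|M|\ge(m_0-\delta)n$ except with probability exponentially small in $n$. Since $r^2\ge b_{k+1}$, the last assertion follows. ∎

## Supplementary Note 4: The reservoir and the proof of Theorem 2(a)

### Choice of the energies

Here $\kappa=N\beta/|\gamma'|$. Choose the constant $\rho\le1/4$ so that $C_0\rho N\le\kappa/(2b_+^2)$. Let $Z(b)=\sum_{x_V}e^{-bU}$ and $A=4/(r^3-r^2)$. On $(0,b_+]$ define

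$$
\Lambda(b)=-\kappa\log b-\log Z(b)+Ab\log N,\qquad S(b)=\Lambda(b)-b\Lambda'(b).
$$

Lemma 1(i) gives

$$
\frac{\kappa}{2b^2}\le\Lambda''(b)\le\frac{\kappa}{b^2},\qquad S'=-b\Lambda''<0.
$$

Choose points $r^3=p_0>p_1>\dots>p_L\ge1$ with $S(p_l)=S(p_0)+l\log2$ and $L$ maximal. Set

$$
\varepsilon_l=-\Lambda'(p_l).
$$

Since $3\kappa\log r=N/4$, we have $N/8\le S(1)-S(r^3)\le N/4$. Hence $N/6\le L\le3N/8$, and the construction uses at most $N$ neurons.

The increment $\varepsilon_l-\varepsilon_{l-1}$ lies between $(\log2)/p_{l-1}$ and $(\log2)/p_l$. So the increments are increasing and belong to $(0,1)$. From $0\le U\le\rho N$ we obtain $\kappa/b_+\le\varepsilon_l\le\kappa$. Therefore

$$
Q\ge\kappa/b_+\ \text{ on all states},\qquad Q\le2\kappa\ \text{ on admissible states}. \tag{S4}
$$

The coefficients of $Q$ involving any one neuron have absolute sum $O(W)$, while $\bar Q\asymp NW$. Formula (2) therefore gives bounded local fields, and $|\gamma\beta'\Delta E|=|\Delta Q|/Q=O(W/N)$. Every ground state has $M_j=n$ for all $j$.

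By (S4), a flip that leaves the admissible set has rate at most $(1+(W-1)/(2\kappa))^{-\kappa}\le e^{-W/3}$. The initial state is admissible, so the chance of such a flip within any fixed polynomial time is $o(1/N)$. From now on we suppress these flips and work on the admissible set.

### The mixture of temperatures

Let $\nu_b\propto e^{-bQ}$ be the Gibbs law on admissible states, and put $w(b)=b^\kappa\sum_xe^{-bQ(x)}$. The tangent to $\Lambda$ at $p_l$ is $S(p_l)-b\varepsilon_l$. Define

$$
D(b)=\Lambda(b)-\max_l\,\big(S(p_l)-b\varepsilon_l\big)\ge0.
$$

The points $p_l$ cover $[1,r^3]$ with spacing $O(1/N)$, so $D\le1$ there. Also $D(r^3)=0$, and by convexity $D$ increases as $b$ moves away from this interval.

Level $l$ has $2^l$ states. Hence, for some $w_0$ independent of $b$,

$$
w_0N^{Ab}e^{-D(b)}\le w(b)\le w_0N^{Ab+1}e^{-D(b)}.
$$

It follows that, for $a,b\in(0,b_+]$,

$$
w(a)\le N^Cw(b)\ \text{ if $b$ lies between $1$ and $a$},\qquad w(b)\le N^{-3}w(r^3)\ \text{ if }b\le r^2. \tag{S5}
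$$

The stationary law $\pi$ is proportional to

$$
\hat\pi(x)=\max_{b>0}b^\kappa e^{-bQ(x)}=(\kappa/e)^\kappa Q(x)^{-\kappa}.
$$

By (S4), the maximiser $\kappa/Q(x)$ lies in $[1/2,b_+]$. Take a grid $\mathcal B$ in that interval with $O(N)$ points and mesh at most $1/N$, containing $1$. Then

$$
w(b)\nu_b\le\hat\pi\le2\sum_{a\in\mathcal B}w(a)\nu_a\qquad\text{for every }b. \tag{S6}
$$

In particular, the total mass of $\hat\pi$ is at least every $w(b)$. Use (S5) for $a\le r^2$ and Lemma 1(iii) for $a>r^2$. This gives

$$
\pi(m<m_0-\delta)\le CN\big(N^{-3}+ke^{-c\sqrt k}\big)=O(N^{-2}). \tag{S7}
$$

### Polynomial relaxation

The sums $M_j$ and the reservoir state form a reversible Markov chain. Let $f$ be a function of these variables. The argument below adapts the persistence idea used for simulated tempering in [15].

First, the reservoir under $\nu_b$ has Poincaré constant $O(N^2)$. Extend $v_1,\dots,v_l$ by unused fair bits, so that $v\in\{0,1\}^L$ is uniform and independent of $l$. The weights $2^le^{-b\varepsilon_l}$ are log-concave, so (S1) applies to $l$. A step from $l$ to $l+1$ at fixed $v$ consists of at most two admissible flips, each of conductance at least $c2^{-l}\min(\nu_b(l),\nu_b(l+1))$. The product rule now gives the claim.

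Let $\mathcal F_b$ be generated by the signs of the modules with $b_j<b$, and let $f_b=\nu_b(f\mid\mathcal F_b)$. Write $\|\cdot\|_b$ for the norm of $L^2(\nu_b)$. Conditionally on $\mathcal F_b$, the law $\nu_b$ is a product. Lemma 1(ii) therefore gives

$$
\|f-f_b\|_b^2\le CN^2\,\mathcal E_{\nu_b}(f). \tag{S8}
$$

Suppose that $b$ lies between $1$ and $a$. We claim that $\nu_a\le4\nu_b$ on $\mathcal F_b$. For $b\le1$, this $\sigma$-field is trivial. For $b>1$, the monotonicity of $q_j$ bounds the likelihood ratio by

$$
\prod_{j:\,b_j<b}(1-q_j(b))^{-1}\le2\big(1-e^{-c\sqrt k}\big)^{-k}\le4,
$$

since all but at most one of these modules have $b_{j+1}\le b$.

For a grid point $b\ne1$, let $b'$ be its neighbour in the direction of $1$. Then $\mathcal F_{b'}\subseteq\mathcal F_b$, and $\nu_b\le C\nu_{b'}$ by (S4). Hence

$$
\|f_b-f_{b'}\|_a\le2\|f_b-f_{b'}\|_b\le2\|f-f_{b'}\|_b\le C\|f-f_{b'}\|_{b'}.
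$$

Sum these differences along the grid from $a$ to $1$. By (S5), (S8) and the first inequality in (S6),

$$
w(a)\|f-f_1\|_a^2\le N^C\max_{b\in\mathcal B}w(b)\,\mathcal E_{\nu_b}(f)\le N^C\mathcal E_{\hat\pi}(f).
$$

The function $f_1$ is constant. Summing over $a\in\mathcal B$ and using the second inequality in (S6) gives $\operatorname{Var}_\pi f\le N^C\mathcal E_\pi(f)$.

Finally, $\log(1/\pi_{\min})=O(N)$ by (S4). The chain therefore comes within $N^{-2}$ of $\pi$ in polynomial time. Together with (S7), this proves Theorem 2(a). ∎

## Supplementary Note 5: Proof of Theorem 2(b)

Under a schedule, the modules are independent of each other and unaffected by the reservoir. Fix one module and let $X_t$ be its spin sum. For some measurable $a_t\ge0$, put

$$
T(z)=\tanh(a_tz),\qquad \sigma(z)=\frac{1+T(z)}2.
$$

Then $X$ jumps by $+2$ and $-2$ at the respective rates

$$
\frac{n-X}2\,\sigma(X+k+1),\qquad\frac{n+X}2\,\big(1-\sigma(X+k-1)\big).
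$$

We use two other chains on the odd integers in $[-n,n]$. The unbiased chain $X^0$ has rates

$$
c_+(z)=\frac{n-z}2\,\sigma(z+1),\qquad c_-(z)=\frac{n+z}2\,\big(1-\sigma(z-1)\big),
$$

and is symmetric under $z\to-z$. The tilted chain $Y$ has rates $(1\pm\theta/n)c_\pm$, where $\theta=20000k$. Unlike those of $X$, its rates are close in ratio to those of $X^0$ at every temperature. We write $\mathcal L$ for the generator of whichever process is under discussion.

### Replacing the bias by a tilt

**Lemma 2.** *If $Y_0=\min(X_0+2000k,n)$, there is a coupling with $\mathbb P(X_t>Y_t+4k)\le Cnt\,e^{-ck}$.*

*Proof.* Let the chains jump together in each direction at the smaller of their two rates. Put

$$
D=Y-X,\qquad\psi=1-|Y|/n,\qquad G=D-2000k\psi^2.
$$

Then $G_0\ge0$. Let $\Delta_+$ be the upward rate of $Y$ minus that of $X$. Let $\Delta_-$ be the downward rate of $X$ minus that of $Y$. Direct subtraction gives

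$$
\Delta_\pm=\Gamma_\pm-\frac D2\,\omega_\pm+\frac\theta n\,c_\pm(Y),\qquad \Gamma_\pm=\frac{n\mp Y}2\big[\sigma(Y\pm1)-\sigma(X+k\pm1)\big],
$$

where $\omega_+=\sigma(X+k+1)$ and $\omega_-=1-\sigma(X+k-1)$. The sum $\omega=\omega_++\omega_-$ lies in $[1,2]$.

We have $\mathcal LD=2(\Delta_++\Delta_-)$, $c_+(Y)+c_-(Y)\ge n\psi/2$ and $|\mathcal L\psi^2|\le8\psi+8/n$. With our choice of $\theta$, these give

$$
\mathcal LG\ge2(\Gamma_++\Gamma_-)-\omega G-1.
$$

Consider the strip $-4k\le G\le-2k$, where $|D|=O(k)$.

- If $\psi\ge1/20$, then $D\ge k$, so $\Gamma_\pm\ge0$.
- If $\psi<1/20$, all the arguments of $\sigma$ have the same sign and modulus at least $0.9n$. There $\sigma'\le1/(4n)$, because $u\operatorname{sech}^2u\le0.45$. The terms $\Gamma_\pm$ have a common sign, and $2(\Gamma_++\Gamma_-)\ge-(k+|G|)/2$.

In both cases $\mathcal LG\ge k/2-1$ and $\Delta_\pm\ge-Ck$. The jump rate of $D$ in the strip is therefore

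$$
|\Delta_+|+|\Delta_-|\le\tfrac12\mathcal LD+Ck\le C\,\mathcal LG.
$$

The other term of $G$ has jumps of size $O(k/n)$ at rate at most $2n$. So the jumps of $G$ are at most $3$, and their squares accumulate at rate at most $C\mathcal LG$. For a small constant $c$, it follows that $e^{-cG}$ is a supermartingale while $G$ is in the strip.

Each entry from above thus leads below $-4k$ with probability at most $e^{-c(2k-3)}$. The expected number of entries by time $t$ is at most $3nt$. Since $D\ge G$, the lemma follows. ∎

### The unbiased chain forgets its modulus

**Lemma 3.** *Let $K$ be the transition kernel of $X^0$ over any interval of length at least $\tau=6kn^{0.9}$. If $\phi$ is even and takes values in $[0,1]$, then $|K\phi(z)-K\phi(z')|\le2^{-k}$ for all $z,z'$.*

*Proof.* By symmetry, $|X^0|$ is a Markov chain. Run two independent copies $x<y$ of it until they meet, and put $R=x/y$. It suffices to bound the mean meeting time by $3n^{0.9}$ for every schedule and starting pair. Markov's inequality, applied to $k$ successive intervals, then gives the claim.

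*Drift of the ratio.* At $z\ge3$ the drift of $|X^0|$ is $F(z)-z$, where

$$
F(z)=\frac{n-z}2\,T(z+1)+\frac{n+z}2\,T(z-1)\le nT(z).
$$

The inequality holds because $T$ is increasing and concave on $[0,\infty)$.

For $v\ge0$, put $\chi(v)=T(v)-vT'(v)$, so that $\chi'=v|T''|$. The inequalities $\tanh u\le u\le\sinh u$ give $\chi\ge\frac23T^3$ and $v^2|T''|\le2T^3$. For real $z\ge3$, let $B=\int_{z-1}^{z+1}|T''|$. Then $B\le\chi(z+1)/2$ and $z^2B\le9T(z+1)^3$. Consequently

$$
F-zF'=\frac n2\big[\chi(z+1)+\chi(z-1)-B\big]-\frac{z^2B}2\ge\frac n7\,T(z)^3.
$$

Divide by $z^2$, integrate from $x$ to $y$, and use $T(z)\ge zT(y)/y$. For $x\ge3$ this gives

$$
\frac{\mathcal Lx}x-\frac{\mathcal Ly}y\ge\frac{nT(y)^3}{14y}(1-R).
$$

The bound also holds for $x=1$, since then $\mathcal Lx\ge(n-1)/2$ and $\mathcal Ly/y\le n/3$. By convexity of $1/y$,

$$
\mathcal LR\ge R\Big(\frac{\mathcal Lx}x-\frac{\mathcal Ly}y\Big)\ge\frac{xT(y)^3}{14n}(1-R)\ge0. \tag{S9}
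$$

*Occupation times.* Write $\langle g\rangle$ for the expected time integral of $g$ up to the meeting time or a fixed finite horizon, whichever comes first. Put $\Theta=\langle1\rangle$ and $\mu=n^{-1/20}$. We claim four bounds:

$$
\langle xT(y)^3\rangle\le28n\log(n+1),\qquad \langle\mathbf 1_{y\le\mu n}\rangle\le2n^{0.9},
$$

$$
\langle y/n-T(y)\rangle\le1,\qquad \langle\mathbf 1_{x\le n^{0.4}}\rangle\le1+Cn^{-0.1}\Theta.
$$

The first three follow from Dynkin's formula.

- For the first, use (S9) and the convex function $-\log(1-R+1/n)$.
- For the second, use $R^2$. Its drift is nonnegative, and is at least $4c_+(x)/y^2\ge n/(2y^2)$ when $y\le n/2$.
- For the third, use $y/n$.

For the fourth, note that $c_+(z)\ge(n-z)/4$ and $c_-(z)\le(n+z)/4$ for $z\ge1$. Hence $x$ dominates the modulus of the infinite-temperature chain. In one unit of time, that chain replaces a positive fraction of its spins by fair coins, except with exponentially small probability. So, given the past up to time $s-1$, the probability that $x_s\le n^{0.4}$ is $O(n^{-0.1})$. Multiply by the probability of no meeting before $s-1$ and integrate over $s$.

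*Conclusion.* Pointwise,

$$
1\le\mathbf 1_{y\le\mu n}+\mu^{-1}\big[(y/n-T(y))+T(y)\big],
$$

$$
T(y)\le\frac\mu4+\mathbf 1_{x\le n^{0.4}}+\frac{16\,xT(y)^3}{\mu^2n^{0.4}}.
$$

Inserting the four bounds gives

$$
\Theta\le2n^{0.9}+\big(\tfrac14+o(1)\big)\Theta+Cn^{0.75}\log n.
$$

Hence $\Theta\le3n^{0.9}$, uniformly in the horizon. ∎

### The tilt does not accumulate

Let $K$ and $\tilde K$ be the kernels of $X^0$ and $Y$ over an interval of length at most $2\tau$. Let $\ell$ be the likelihood ratio of the path law of $Y$ to that of $X^0$, from a common starting point. The rate ratios are $1\pm\theta/n$, and $c_++c_-\le n$. The exponential martingale for jump processes therefore gives

$$
\log\mathbb E\,\ell^{\,p}\le Cp^2\theta^2\tau/n\le Cp^2/k^2\qquad(1\le|p|\le k^2),
$$

where the expectation is under $X^0$ and we used $n\asymp k^{50}$.

Put $\epsilon=k^{-1/3}$ and take $p=\pm k^{3/2}$. Markov's inequality gives $\mathbb E[1+\ell;\,|\log\ell|>\epsilon]\le2^{-k}$. Hence

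$$
|\tilde K\phi-K\phi|\le2\epsilon K\phi+2^{1-k}\qquad\text{whenever }0\le\phi\le2. \tag{S10}
$$

Divide $[0,t]$ into $I$ intervals with lengths in $[\tau,2\tau]$, or use a single interval if $t<\tau$. Call their kernels $K_i,\tilde K_i$. Define

$$
f_I(z)=z/n,\qquad f_{i-1}=K_if_i,\qquad\alpha_i=\max_zf_i(z),\qquad\phi_i=\alpha_i-|f_{i-1}|.
$$

Each $f_i$ is odd, and $0\le\alpha_0\le\dots\le\alpha_I=1$. Each $\phi_i$ is even, with values in $[0,1]$. Applying (S10) to both $\alpha_i+f_i$ and $\alpha_i-f_i$ gives

$$
|(\tilde K_i-K_i)f_i|\le2\epsilon\phi_i+2^{1-k}. \tag{S11}
$$

For $i\ge2$, we have $K_{i-1}\phi_i\le\alpha_i-\alpha_{i-2}$ at a maximiser of $f_{i-2}$. By Lemma 3, this holds everywhere up to an error $2^{-k}$. Then (S10) gives

$$
\tilde K_{i-1}\phi_i\le2(\alpha_i-\alpha_{i-2})+2^{2-k}.
$$

Average (S11) over the law of $Y$ at the start of interval $i$, and sum over $i$, using $\phi_1\le1$. The differences $\alpha_i-\alpha_{i-2}$ telescope, so

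$$
|\mathbb EY_t/n-\mathbb Ef_0(Y_0)|\le10\epsilon+C(t+1)2^{-k}. \tag{S12}
$$

### Completion of the proof

The law of $X_0$ is a symmetric binomial, and the law of $Y_0$ is within total variation distance $O(k/\sqrt n)$ of it. Since $f_0$ is odd and bounded by one, $\mathbb Ef_0(Y_0)=O(k/\sqrt n)$. By (S12) and Lemma 2, there is $c>0$ such that every module satisfies

$$
\mathbb EX_t/n\le Ck^{-1/3}\qquad\text{for all }t\le e^{ck}.
$$

The overlap $m$ is the average of $k$ independent such variables in $[-1,1]$. Hoeffding's inequality gives $\mathbb P(m\ge\delta)\le e^{-k\delta^2/8}$ at each of these times.

For $t\le\exp(N^{1/52})$, (S2) now bounds the probability of reaching $m\ge\delta$ by

$$
eN(t+1)e^{-k\delta^2/8}\le(t+1)\exp(-N^{1/52}).
$$

For larger $t$, the claimed bound exceeds one. This proves Theorem 2(b). ∎
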